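\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bh}{\hat{\bm{\beta}}_{n}}
\newcommand{\bp}{\bm{\phi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\mathbf{u}}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A short proof of the limit law for least squares with the Gaussian penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian penalty $1-e^{-\kappa\beta^{2}}$ of John, Vettam and Wu is nonconvex and smooth at the origin. Their main theorem gives the limit distribution of the penalized least squares estimator, with a bias that decays exponentially in the size of the coefficients. Their proof uses weak convergence of random objective functions and an argmin theorem. We obtain the theorem in a few lines from the normal equations, using only that the derivative of the penalty is bounded and continuous. Boundedness gives the rate, and continuity then gives the limit. No Taylor expansion, uniform convergence or prior consistency theorem is needed. The proof covers every stationary point and removes a monotonicity assumption on the tuning parameter. The same equations give the accompanying consistency result and the convergence of the actual bias.
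\end{abstract}

\end{frontmatter}

\section{Introduction}

Adding a penalty to a least squares criterion trades variance for bias. Convex penalties such as Ridge (Hoerl and Kennard 1970) and Lasso (Tibshirani 1996) shrink even very large coefficients. Nonconvex penalties such as SCAD (Fan and Li 2001) and MCP (Zhang 2010) avoid this by flattening out, and they have a corner at zero. John, Vettam and Wu (2022), hereafter JVW, studied the Gaussian penalty, which flattens out but has no corner. Their main theorem, Proposition-2, identifies the limit law of the estimator when the tuning parameter is of order $\sqrt{n}$. Their Proposition-1 concerns its limit in probability.

Proofs of such limit laws for nonconvex penalties fall broadly into two classes. The first shows that a rescaled objective converges as a random function, proves separately that its minimizers are tight, and applies an argmin theorem (Kim and Pollard 1990). This is the method of Knight and Fu (2000), followed by Vettam and John (2022) and by JVW; Ghosh, Gupta and Ghosh (2026) give a concise recent version for a logarithmic penalty. The second class first establishes consistency by comparing values of the objective, and then expands the estimating equation about the true parameter (Fan and Li 2001; Fan and Peng 2004; Makalic and Schmidt 2026).

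For the Gaussian penalty, both the preliminary stage and the expansion can be omitted. The normal equations express the estimation error exactly as the ordinary least squares (OLS) error plus a penalty term. This term involves the unknown estimator, but it is bounded wherever the estimator lies. One reading of the equations therefore gives consistency, and a second gives the limit law.

The ingredients are familiar. Solving the normal equations is the classical treatment of OLS and Ridge, and van de Geer, B\"uhlmann, Ritov and Dezeure (2014) invert the optimality conditions of the Lasso. The closest precedent for our boundedness step is Ewald and Schneider (2018, Proposition 16 of the arXiv version), who bound the distance between the Lasso and OLS estimators. Error bounds for all stationary points of nonconvex problems appear in Loh and Wainwright (2015). The contribution here is the observation that these elementary ideas suffice for the whole JVW theorem.

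Section 2 sets up the model and derives the basic identity. Section 3 proves the two propositions, numbered as in JVW; neither proof uses the other. Section 4 gives an example that clarifies the statement of Proposition-1, and a short discussion closes the paper.

\section{Background, notation, and the normal equations}

Fix $p\geq1$, $\kappa>0$ and $\bb\in\mathbb{R}^{p}$. We observe $y_{i}=\bx_{i}^{T}\bb+e_{i}$, $i=1,\ldots,n$, where the $\bx_{i}$ are nonrandom and the $e_{i}$ are i.i.d.\ with mean zero and variance $\sigma^{2}<\infty$. Throughout we make the design assumptions of JVW:
\[
C_{n}=\frac1n\sum_{i=1}^{n}\bx_{i}\bx_{i}^{T}\rightarrow C\ \text{ with $C$ nonsingular},
\qquad
m_{n}=\max_{1\leq i\leq n}\frac{\|\bx_{i}\|}{\sqrt n}\rightarrow0 .
\]
We take $n$ large enough that $C_{n}$ is positive definite. For $\lambda_{n}\geq0$, the estimator $\bh$ is any measurable choice of global minimizer of
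\begin{equation}\label{crit}
\sum_{i=1}^{n}(y_{i}-\bx_{i}^{T}\bp)^{2}+\lambda_{n}\mathbb{P}_{\kappa}(\bp),
\qquad
\mathbb{P}_{\kappa}(\bp)=\sum_{j=1}^{p}\bigl(1-e^{-\kappa\phi_{j}^{2}}\bigr).
\end{equation}
Minimizers exist because (\ref{crit}) is continuous and tends to infinity with $\|\bp\|$. JVW also center the data. That case is included: if $\sum_i\bx_{i}=\bm0$, centering the $y_{i}$ changes (\ref{crit}) by a term free of $\bp$.

Write
\[
W_{n}=\frac{1}{\sqrt n}\sum_{i=1}^{n}\bx_{i}e_{i},
\qquad
g(\bp)=\tfrac12\nabla\mathbb{P}_{\kappa}(\bp)=\bigl(\kappa\phi_{j}e^{-\kappa\phi_{j}^{2}}\bigr)_{j=1}^{p}.
\]
The function $g$ is continuous, and it is bounded because $te^{-\kappa t^{2}}\rightarrow0$ as $|t|\rightarrow\infty$. The gradient of (\ref{crit}) vanishes at $\bh$, which says that $\sum_{i}\bx_{i}(y_{i}-\bx_{i}^{T}\bh)=\lambda_{n}g(\bh)$. Substituting $y_{i}=\bx_{i}^{T}\bb+e_{i}$ gives the basic identity
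\begin{equation}\label{key}
\boxed{\;\sqrt n\,(\bh-\bb)=C_{n}^{-1}\Bigl[\,W_{n}-\frac{\lambda_{n}}{\sqrt n}\,g(\bh)\Bigr].\;}
\end{equation}

\textbf{Remark 1.} As in unpenalized regression,
\begin{equation}\label{clt}
W_{n}\rightarrow_{d}W\sim N(\bm0,\sigma^{2}C),\qquad\text{and in particular } W_{n}=O_{p}(1).
\end{equation}
We include the standard verification. The Lindeberg--Feller theorem (van der Vaart 1998, Proposition 2.27) concerns centered random vectors $\xi_{n1},\ldots,\xi_{nn}$ that are independent for each $n$. It gives $\sum_{i}\xi_{ni}\rightarrow_{d}N(\bm0,\Sigma)$ if $\sum_{i}\mathrm{Cov}(\xi_{ni})\rightarrow\Sigma$ and $\sum_{i}\mathbb{E}[\|\xi_{ni}\|^{2}1\{\|\xi_{ni}\|>\varepsilon\}]\rightarrow0$ for every $\varepsilon>0$. For $\xi_{ni}=\bx_{i}e_{i}/\sqrt n$, the first sum is $\sigma^{2}C_{n}$. The second is at most $\mathrm{tr}(C_{n})\,\mathbb{E}[e_{1}^{2}1\{m_{n}|e_{1}|>\varepsilon\}]$, which tends to zero by dominated convergence.

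\section{Asymptotic results for Gaussian penalized least squares}

We begin with the limit in probability. The limiting criterion may have several minimizers (Section 4), so we state convergence to the set of them. When the minimizer is unique, this is the assertion $\bh\rightarrow_{p}\argmin(Z)$ of JVW.

\noindent\textbf{\underline{Proposition-1}}: Suppose that $\lambda_{n}/n\rightarrow\lambda_{0}\in[0,\infty)$, and let $M$ be the set of minimizers of
\[
Z(\bp)=(\bp-\bb)^{T}C(\bp-\bb)+\lambda_{0}\mathbb{P}_{\kappa}(\bp).
\]
Then $\mathrm{dist}(\bh,M)\rightarrow_{p}0$. In particular, $\bh\rightarrow_{p}\bb$ if $\lambda_{n}=o(n)$.

\textbf{Proof:} Divide (\ref{key}) by $\sqrt n$. Since $g$ is bounded, $\bh-\bb=O_{p}(n^{-1/2}+\lambda_{n}/n)$. This settles the case $\lambda_{0}=0$, where $M=\{\bb\}$, and gives $\bh=O_{p}(1)$ in general.

Subtracting $\sum_i e_{i}^{2}$ from (\ref{crit}) and dividing by $n$ shows that $\bh$ minimizes $Z+R_{n}$, where
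\[
R_{n}(\bp)=(\bp-\bb)^{T}(C_{n}-C)(\bp-\bb)-\frac{2}{\sqrt n}(\bp-\bb)^{T}W_{n}+\Bigl(\frac{\lambda_{n}}{n}-\lambda_{0}\Bigr)\mathbb{P}_{\kappa}(\bp).
\]
Each term is $o_{p}(1)$ at any $O_{p}(1)$ argument. The function $Z$ is continuous and tends to infinity with $\|\bp\|$, so $M$ is nonempty and compact. For a fixed $\bp^{*}\in M$,
\[
0\leq Z(\bh)-Z(\bp^{*})\leq R_{n}(\bp^{*})-R_{n}(\bh)=o_{p}(1).
\]
Given $\varepsilon>0$, the function $Z-Z(\bp^{*})$ attains a positive minimum on the closed set $\{\bp:\mathrm{dist}(\bp,M)\geq\varepsilon\}$. Hence the probability that $\bh$ lies in this set tends to zero. \qed

The main theorem needs only (\ref{key}) and (\ref{clt}). JVW assume that $\lambda_{n}/\sqrt n$ decreases to its limit; convergence is enough.

\noindent\textbf{\underline{Proposition-2}}: Suppose that $\lambda_{n}/\sqrt n\rightarrow\lambda_{0}\in[0,\infty)$. With $W\sim N(\bm0,\sigma^{2}C)$, let
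\[
V(\bu)=-2\bu^{T}W+\bu^{T}C\bu+2\lambda_{0}\kappa\sum_{j=1}^{p}u_{j}\beta_{j}e^{-\kappa\beta_{j}^{2}}.
\]
Then
\[
\sqrt n\,(\bh-\bb)\rightarrow_{d}\argmin(V)\sim N\bigl(-\lambda_{0}C^{-1}g(\bb),\ \sigma^{2}C^{-1}\bigr).
\]

\textbf{Proof:} Since $g$ is bounded, the right side of (\ref{key}) is $O_{p}(1)$, so $\bh\rightarrow_{p}\bb$. Since $g$ is continuous, $g(\bh)\rightarrow_{p}g(\bb)$. By (\ref{key}), (\ref{clt}) and Slutsky's lemma,
\[
\sqrt n\,(\bh-\bb)\rightarrow_{d}C^{-1}[W-\lambda_{0}g(\bb)].
\]
This vector has the stated normal law and is the unique minimizer of the strictly convex quadratic $V(\bu)=\bu^{T}C\bu-2\bu^{T}[W-\lambda_{0}g(\bb)]$. \qed

\textbf{Remark 2. (The bias)} Convergence in distribution does not by itself control the mean of an estimator, but (\ref{key}) does. In the setting of Proposition-2, $\mathbb{E}W_{n}=\bm0$ and bounded convergence give
\[
\sqrt n\,(\mathbb{E}\bh-\bb)=-\frac{\lambda_{n}}{\sqrt n}\,C_{n}^{-1}\,\mathbb{E}g(\bh)\rightarrow-\lambda_{0}C^{-1}g(\bb).
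\]
The limit has norm at most $\lambda_{0}\kappa\|C^{-1}\|\sum_{j}|\beta_{j}|e^{-\kappa\beta_{j}^{2}}$, where $\|C^{-1}\|$ is the operator norm. The contribution of each coefficient thus decays exponentially as that coefficient grows, which is the property emphasized by JVW.

\textbf{Remark 3. (Stationary points)} The derivation of (\ref{key}) uses only that the gradient vanishes. Proposition-2, Remark 2 and consistency for $\lambda_{n}=o(n)$ therefore hold for every measurable choice of stationary point of (\ref{crit}). Their proofs also apply unchanged to any differentiable penalty with a bounded continuous gradient $2g$, once the last term of $V$ is written as $2\lambda_{0}\bu^{T}g(\bb)$.

\textbf{Remark 4. (Comparison with the original proof)} Besides (\ref{clt}), the JVW proof of Proposition-2 uses a Taylor expansion of the penalty, Dini's theorem, weak convergence of rescaled objectives $V_{n}$ in a function space, an argmin theorem, and tightness of $\argmin(V_{n})$. The first four are absent here, and tightness is the first sentence of the proof. That sentence also fills a gap. JVW infer tightness from the mean and variance of $V_{n}(\bu)$ at fixed $\bu$, and such bounds alone do not locate a minimizer. For example, $\min\{u^{2},(u-n)^{2}-1\}$ converges to $u^{2}$ uniformly on compact sets but is minimized at $u=n$.

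\section{Case study: a limiting criterion with several minimizers}

The statement of Proposition-1 in JVW includes the equality $\argmin(Z)=\bb$, which should be read as belonging to the case $\lambda_{n}=o(n)$. Indeed, $\nabla Z(\bb)=2\lambda_{0}g(\bb)$ is nonzero whenever $\lambda_{0}>0$ and $\bb\neq\bm0$.

For $\lambda_{0}>0$ the minimizer need not be unique. Take $p=2$, $\kappa=\lambda_{0}=1$ and $\bb=(2,2)^{T}$, and let $C$ have diagonal entries $1.01$ and off-diagonal entries $0.99$. Then
\[
Z(\bp)=(\phi_{1}+\phi_{2}-4)^{2}+\tfrac{1}{100}(\phi_{1}-\phi_{2})^{2}+2-e^{-\phi_{1}^{2}}-e^{-\phi_{2}^{2}},
\]
so $Z(4,0)<1.16$. On the diagonal, $Z(t,t)\geq4$ for $t\leq1$, and $Z(t,t)\geq2(1-e^{-1})>1.26$ for $t\geq1$. No minimizer lies on the diagonal, and $Z$ is symmetric in its two arguments, so there are at least two minimizers. This is why Proposition-1 is stated in terms of $M$. No such issue arises in Proposition-2, where $V$ is strictly convex.

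\section*{Conclusions and brief discussion}

The limit law for Gaussian penalized least squares follows from the normal equations, the central limit theorem for OLS, and Slutsky's lemma. Nonconvexity causes no difficulty, because a bounded penalty gradient keeps every stationary point within $O(\lambda_{n}/n)$ of the OLS estimator. The argument relies on a quadratic loss and a nonsingular limiting design. Like the original theorem, it does not address the neural network losses that JVW study empirically.

\section*{References}

Ewald, K., Schneider, U. (2018). Uniformly valid confidence sets based on the Lasso. Electronic Journal of Statistics, 12: 1358--1387. arXiv:1507.05315.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association, 96: 1348--1360.

Fan, J., Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. Annals of Statistics, 32: 928--961.

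Ghosh, S., Gupta, S., Ghosh, S. (2026). L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.

Hoerl, A.E., Kennard, R.W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. Technometrics, 12: 55--67.

John, M., Vettam, S., Wu, Y. (2022). A novel nonconvex, smooth-at-origin penalty for statistical learning. arXiv:2204.03123, version of April 2022.

Kim, J., Pollard, D. (1990). Cube root asymptotics. Annals of Statistics, 18: 191--219.

Knight, K., Fu, W. (2000). Asymptotics for lasso-type estimators. Annals of Statistics, 28: 1356--1378.

Loh, P.-L., Wainwright, M.J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. Journal of Machine Learning Research, 16: 559--616.

Makalic, E., Schmidt, D.F. (2026). Asymptotic theory and first-order bias of the Wallace--Freeman estimator. arXiv:2604.01568.

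Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. Journal of the Royal Statistical Society, Series B, 58: 267--288.

van de Geer, S., B\"uhlmann, P., Ritov, Y., Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. Annals of Statistics, 42: 1166--1202.

van der Vaart, A.W. (1998). Asymptotic Statistics. Cambridge University Press.

Vettam, S., John, M. (2022). On two recent nonconvex penalties for regularization in machine learning. Results in Applied Mathematics, 14: 100256.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. Annals of Statistics, 38: 894--942.

\end{document}
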